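# A Randomized Trust-Region Radius That Beats the Exponent 2/5 for Lipschitz Convex Functions with Lipschitz Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many subproblems the Newton trust-region method can save through its radius rule alone. For convex functions with a minimizer, a bounded gradient and a Lipschitz Hessian, with the problem constants known, we construct a randomized rule that reaches expected accuracy $\epsilon$ after $\tilde O(\epsilon^{-2(1-\delta)/5})$ subproblems on average, in every dimension. Here $\delta>0$ is a small absolute constant, which we do not compute. The method is nonmonotone and may discard a run of trial steps, but it uses no momentum and never modifies the Taylor model. In the worst case the traditional rule needs order $\epsilon^{-1/2}$ subproblems, and every rule that keeps only locally accurate steps needs order $\epsilon^{-2/5}$.

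**Keywords:** unconstrained optimization, trust-region framework, adaptive radius, nonmonotone technique, worst-case complexity.

**AMS Subject Classification:** 90C25; 90C30; 65K05.

## 1 Introduction

We study the problem

$$\text{minimize } f(x),\quad x\in\mathbf R^n,\tag{1.1}$$

where $f$ is convex, with gradient $g$ and Hessian $G$. At an iterate $x_k$, the Newton trust-region method obtains its trial step from

$$\text{minimize } g(x_k)^Td+\tfrac12d^TG(x_k)d\quad\text{subject to }\|d\|\le\Delta_k.\tag{1.2}$$

With this model fixed, the designer controls only the radius $\Delta_k$ and the decision to keep or discard steps. The traditional rule bases both on the ratio $r_k$ of actual to predicted reduction.

Gould et al. [7] tested how performance depends on the parameters of that rule. Zhang et al. [19] and Shi and Guo [17] computed the radius from the current gradient and model matrix. Esmaeili and Kimiaei [6] used the largest of several recent gradient norms, with the aim of reducing the number of iterations and subproblems. Their evidence for the saving is numerical. It leads to the question of how much a radius rule can provably save.

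For convex functions with Lipschitz Hessian, the published bounds known to us fall into two groups.

- Cubic and gradient regularization [13, 15], the trust-region method of Jiang et al. [11], and the traditional method as analyzed by Sirotenko [18] need $O(\epsilon^{-1/2})$ iterations.
- The exponents $1/3$ and $2/7$ are attained with momentum or extrapolated points [5, 12, 14]. The exponent $2/7$ is optimal for deterministic second-order methods [3]. The iterates of these methods are not successive solutions of (1.2).

Our goal is to accelerate (1.2) itself. Assuming also a bounded gradient and known problem constants, we obtain a randomized rule whose exponent is strictly below $2/5$ (Theorem 1). The bound on the gradient enters only through logarithms. We also show that $2/5$ is a barrier for all rules that keep only locally accurate steps. Our rule passes it by occasionally taking a radius far beyond the range of the model and accepting the resulting increase of the gradient norm.

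Several ideas are borrowed. Trust-region steps are read as time steps of the gradient flow, as in Higham [9]. Their errors are measured in the spirit of De Giorgi's energy inequality [2] and of the estimates in [16]. Discarding several steps at once is the watchdog technique [4]. Nested long steps accelerate gradient descent in [1, 8], although the inequalities used there do not apply to Newton steps. The exponent $2/5$ also occurs for monotone inclusions, where it is reached by anchoring [10].

Section 2 presents the rule and Section 3 proves its complexity. Section 4 gives the two lower bounds, and Section 5 concludes.

## 2 New Radius Rule: Motivation and Structure

For $t>0$ put

$$d(x,t)=-\big(G(x)+t^{-1}I\big)^{-1}g(x),\qquad \Delta(x,t)=\|d(x,t)\|.\tag{2.1}$$

Then $d=d(x,t)$ is the unique solution of (1.2) at $x$ with radius $\Delta(x,t)$, and its multiplier is $1/t$. We call it the *step of duration* $t$. Its local error is

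$$\zeta=e^T\big(G(x+d)+t^{-1}I\big)^{-1}e,\qquad e=g(x+d)+d/t.\tag{2.2}$$

The design rests on two observations, which Section 3 makes precise.

First, a convex gradient flow can turn only by losing gradient norm. For any $m>0$, steps of random duration can follow the flow for a time $T$ at a cost roughly proportional to

$$4mT+m^{-4}\,(\text{decrease of }\|g\|^2).\tag{2.3}$$

Second, insert one step of duration $\tau T$ at a random moment, and follow it by a recovery of duration $0.8\tau T$ with temporarily larger $m$. This lowers the first term of (2.3) by the fraction $0.2\tau$ and raises the second by at most the fraction $0.78\tau$. Since $0.78<4\cdot0.2$, a slight increase of $m$ lowers both terms. Repeating this saving at every scale gains a power of $\epsilon$.

Let $L,R,L_0$ be the constants in (H1)–(H3) below. We scale the problem so that $L=R=1$, and take $L_0\ge1$ and $\epsilon\le1$. The rule uses absolute constants $I,\tau_*,J,\delta,\Lambda_0$, fixed in this order in Section 3. Here $I$ and $1/\tau_*\ge10^3$ are large integers, $J$ is a large multiple of $1000\cdot2^I/\tau_*$, $\delta\le1/20$ is small, and $\Lambda_0$ is large. Set

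$$\bar T=3/\epsilon,\quad\alpha=\bar T^{-4},\quad\chi=(L_0\bar T)^{-10}/J,\quad\Lambda=\Lambda_0\ln(L_0\bar T),$$

$$N=\lceil\Lambda^2\rceil,\quad t_*=e^{-10\Lambda},\quad\sigma_*=e^{-5\Lambda},$$

$$\tau_i=2^{-i}\tau_*\ (1\le i\le I),\quad\bar\tau=I\Big/\sum_i\tau_i^{-1},\quad\mu=1+0.197\bar\tau .$$

**Procedure Track$(x,T)$.** Set $X_1=x$ and start a clock at $\vartheta=t_*$. While $T-\vartheta>t_*$, perform epoch $j=1,2,\dots$ as follows. Then return the current point.

1. Set $T_j=\min\{\vartheta,T-\vartheta\}/200$ and $E=\sigma_*T_j$.
2. Set $M=\max\{1,T_j^3E\}$ and $P=\lceil NM\rceil$. From $X_j$, make a run of $2P$ steps. The duration of step $i=0,\dots,2P-1$ is uniform on $[\theta_i,2\theta_i]$, where $\theta_i=\min\{1,2^{i-P}\}T_j/P$.
3. As soon as the sum of the errors (2.2) in the run exceeds $E$, discard the run, double $E$ and go to 2.
4. If the run is completed, call its end point $X_{j+1}$, set $E_j=E$, and add its duration to $\vartheta$.

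The next procedure is recursive. Inside a call with parameters $(T,m)$, all times are given in units of $T$. A *sub-block of length $s$ and weight $\omega$* replaces the current point $y$ by

$$\mathrm{Block}\big(y,\ sT,\ \mu m\,\omega^{-1/4}s^{-\delta/4}\big).$$

The weight is 1 unless specified.

A *recovery of length $r$* uses the following grid $0=t_0<\dots<t_l=r$. Let $\bar\imath$ be the least integer with $2^{-\bar\imath}\le\chi$, and put $t_1=2^{-\bar\imath}r$. Divide each interval $[2^{-i}r,2^{1-i}r]$, $1\le i\le\bar\imath$, into $Ji^2$ equal parts. The point does not move during $[0,t_1]$. For $j\ge1$ we perform a sub-block of length $s_j=t_{j+1}-t_j$ and weight

$$\omega_j=\tilde\omega_j/\tilde\omega_{l-1},\qquad\tilde\omega_j=\tfrac12t_1^2+\sum_{i=1}^jt_is_i\in\big[\tfrac12(1-J^{-1})t_{j+1}^2,\ \tfrac12t_{j+1}^2\big].\tag{2.4}$$

Finally, put $q_k=J(k+1)^2$, $b_0=1$, $b_{k+1}=b_k/q_k$ and $\ell_k=b_k/q_k^6$. Let $a_0=0.99$ and $a_k=b_k-2b_{k+1}$ for $k\ge1$. Let $\bar k$ be the first index with $\ell_{\bar k}\le\chi$.

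**Procedure Block$(x,T,m)$.** If $mT\le\Lambda^{15}$, return Track$(x,T)$. Otherwise proceed as follows.

1. *Random stop.* For $k=0,\dots,\bar k$, draw $u_k$ uniformly from the multiples of $\ell_k$ in $[0,a_k)$, and perform $u_k/\ell_k$ sub-blocks of length $\ell_k$.
2. *Long step.* Draw $\tau=\tau_i$ with probability $\bar\tau/(I\tau_i)$, so that $\mathbb E\tau=\bar\tau$. Accept the step of duration $\tau$ without a test.
3. *Recovery.* Perform a recovery of length $0.8\tau$.
4. *Completion.* Reach time $0.993$ by $J$ equal sub-blocks, then time 1 by sub-blocks of length $\ell_0$. Return the current point.

**Algorithm 1.** From $x_0$, perform a recovery of length 1 with parameters $(T,m)=(\bar T,\bar T^{-3/5})$. Return its end point $\hat x$.

All random draws are independent. Every move is a step (2.1). The *cost* is the number of these steps, including discarded ones. Each requires one gradient, one Hessian and at most two linear solves.

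## 3 Theoretical Analysis

We work under the following assumptions.

**(H1)** $f$ is convex and has a minimizer $x_*$ with $\|x_0-x_*\|\le R$. We write $f_*=f(x_*)$.

**(H2)** $\|G(x)-G(y)\|\le L\|x-y\|$ for all $x,y$.

**(H3)** $\|g(x)\|\le L_0$ for all $x$.

The letters $C,c$ denote positive absolute constants that do not depend on $I,\tau_*,J,\delta,\Lambda_0$. We write $\|w\|_A^2=w^TAw$.

*Remark 1.* Let $S_t$ be the flow of $\dot x=-g(x)$. By convexity, $S_t$ is nonexpansive and $\|g(S_tx)\|$ is nonincreasing in $t$. With $L=1$, a Taylor expansion of $g$ over distance $2\sqrt{L_0}$ gives $\|G\|\le2\sqrt{L_0}$.

*Remark 2.* Let $\bar z$ minimize $f+\|\cdot-z\|^2/(2r)$. The *reference* of $(z,r)$ consists of

$$v=g(\bar z)=(z-\bar z)/r,\qquad h(x)=f(x)-f(\bar z)-v^T(x-\bar z),\qquad\Gamma=h(z).$$

Thus $h\ge0$, and $h(z-tv)\le(1-t/r)\Gamma$ for $0\le t\le r$. Put

$$\Phi_r(z)=\frac2r\max_y\Big\{f(z)-f(y)-\frac{\|y-z\|^2}{2r}\Big\}=\|v\|^2+\frac{2\Gamma}r .$$

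Affine lower bounds and the quadratic upper bound for $f$ give, for all $y$ and $r'>0$,

$$\frac{\|g(z)\|^2}{1+2r\sqrt{L_0}}\le\Phi_r(z)\le\|g(z)\|^2,\qquad\Phi_{r'}(y)\le\|v\|^2+\frac{2h(y)}{r'}.\tag{3.1}$$

*Remark 3.* Every sub-block has $s\le1/J$ and $\omega\ge s^2$. Hence $m^{3/2}T$ does not increase along the recursion, and it starts at $\bar T^{1/10}$. A call with $mT>1$ therefore has $T\ge\bar T^{-1/5}$, so the recursion is finite. For large $\Lambda_0$, each call has at most $\Lambda^{14}$ sub-blocks, and the numbers $L_0,1/\alpha,T,1/T$ are at most $e^\Lambda$ in every call.

We measure a move from $x$ to $y$ in time $s$ by its *defect*

$$D(x,y,s)=f(y)-f(x)+\frac{\|y-x\|^2}{2s}+\frac s2\|g(x)\|^2=B+\frac{\|\xi\|^2}{2s},$$

where $B=f(y)-f(x)-g(x)^T(y-x)\ge0$ and $\xi=y-x+sg(x)$. If $f-h$ is affine with gradient $v$, then

$$D(x,y,s)=h(y)-h(x)+\frac{\|y-x+sv\|^2}{2s}+\frac s2\big(\|g(x)\|^2-\|v\|^2\big).\tag{3.2}$$

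For points $y_0,\dots,y_l$ at times $0=t_0<\dots<t_l=r$, write

$$s_j=t_{j+1}-t_j,\quad g_j=g(y_j),\quad D_j=D(y_j,y_{j+1},s_j),\quad\Xi=\sum_j\sqrt{s_jD_j}.$$

**Lemma 1.** *Suppose that (H1)–(H3) hold. Then:*

(a) $\|x+\frac ts(y-x)-S_tx\|\le4\sqrt{sD(x,y,s)}$ *for* $0\le t\le s$. *Consequently* $\|y_j-S_{t_j}y_0\|\le4\Xi$.

(b) $D(y_0,y_l,r)\le\sum_jD_j+\frac12\sum_js_j(\|g_0\|^2-\|g_j\|^2)$.

(c) $\|x-\tau g(x)-S_\tau x\|^2\le\tau\int_0^\tau(\|g(x)\|^2-\|g(S_tx)\|^2)\,dt$.

*Proof.* Let $Y=x+\frac ts(y-x)$. Convexity gives $(g(x)-g(S_tx))^T(Y-S_tx)\ge-B$. Hence

$$\tfrac12\tfrac d{dt}\|Y-S_tx\|^2\le B+\|\xi\|\,\|Y-S_tx\|/s .$$

The largest distance is therefore at most $\sqrt{2sB}+2\|\xi\|\le4\sqrt{sD}$. Nonexpansiveness completes (a).

Part (b) is the Cauchy–Schwarz inequality for $y_l-y_0$. The same inequality and $f(x)-f(S_\tau x)=\int_0^\tau\|g(S_tx)\|^2dt$ bound $2\tau D(x,S_\tau x,\tau)$ by the right side of (c). This proves (c). □

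The next lemma bounds the harm done by a displacement. The coefficient 1 of $\rho^2$ will be needed.

**Lemma 2.** *Suppose that (H1)–(H3) hold and $\sum_jt_js_j\ge r^2/4$. For any $z$, with $\rho=\|y_0-z\|$,*

$$\sum_jt_js_j\big(\|g_j\|^2-\|g(z)\|^2\big)\le\rho^2+C\Big(\rho\Xi+\Xi^2+\sum_jt_{j+1}D_j\Big).$$

*If $z=x_*$, the term $2r(f(y_l)-f_*)$ may be added on the left.*

*Proof.* Take the reference of $(z,r)$. Put $h_j=h(y_j)$, $z_j=z-t_jv$ and $U_j=y_j-z_j$. Multiplying (3.2) by $2t_j$ and summing gives

$$\sum t_js_j(\|g_j\|^2-\|v\|^2)+2rh_l\le2\sum s_jh_{j+1}+2\sum t_jD_j .$$

By convexity, $h_{j+1}\le h(z_{j+1})+\nabla h(y_j)^TU_{j+1}+D_j$. Since $s_j\nabla h(y_j)=\xi_j-(U_{j+1}-U_j)$, it follows that

$$2s_jh_{j+1}\le2s_jh(z_{j+1})+2s_jD_j+\|U_j\|^2-\|U_{j+1}\|^2+2\|\xi_j\|\|U_{j+1}\|.$$

Moreover, $\sum s_jh(z_{j+1})\le(\Gamma/r)\sum s_j(r-t_{j+1})=(\Gamma/r)\sum t_js_j$. Thus

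$$\sum t_js_j(\|g_j\|^2-\Phi_r(z))+2rh_l\le\rho^2+2\sum t_{j+1}D_j+C\Xi\max_j\|U_j\|.$$

Let $a=\|g(z)\|^2-\Phi_r(z)=2D(z,\bar z,r)/r$. Lemma 1(a), applied to the points $y_j$ and to the move from $z$ to $\bar z$, gives $\|U_j\|\le\rho+4\Xi+4r\sqrt a$. Finally, $C\Xi r\sqrt a\le a\sum t_js_j+C^2\Xi^2$. □

For a procedure of length $T$ with input $x$ and random output $x'$, define its *budget*

$$\beta=\alpha T^2+\|g(x)\|^2-\mathbb E\|g(x')\|^2 .$$

We shall prove that every call of Block has two properties, where $C_0\ge3$ is an absolute constant and $\phi(\nu)=\min\{1,(\Lambda^{15}/\nu)^\delta\}$:

**(P1)** $\mathbb E\,D(x,x',T)\le C_0T\beta$. In particular, $\beta\ge0$.

**(P2)** $\mathbb E\,\mathrm{cost}\le\Lambda^{65}\big[1+\phi(mT)(4mT+\beta/m^4)\big]$.

Lemmas 3–5 treat Track. Epoch $j$ lasts between $T_j$ and $3T_j$, and $|T_{j+1}-T_j|$ is at most $1/200$ of this duration. There are at most $C\Lambda$ epochs. The *reference of epoch $j$* is that of $(X_j,100T_j)$, and its value of $\Gamma$ is denoted by $\Gamma_j$.

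**Lemma 3.** *Suppose that (H1)–(H3) hold. Take the reference of epoch $j$, with $r=100T_j$. Let $y_0=X_j,\dots,y_l$ be joined by consecutive steps in epochs $j$ and $j+1$ that have passed the test. Let $t_i$ and $\zeta_i$ be their durations and errors, and put*

$$\sigma_i=\sum_{k<i}t_k,\qquad w_i=y_{i+1}-y_i+t_iv,\qquad W=\sum_i\frac{\|w_i\|^2}{t_i},$$

$$\pi_i=\sup_a\Big\{h(y_i)-h(y_i+a)-\frac{\|a\|^2}{t_i}\Big\}.$$

*Then*

$$h(y_l)+\tfrac15\Big(W+\sum_i\pi_i\Big)\le(1-\sigma_l/r)\Gamma_j+\sum_i\zeta_i .$$

*Proof.* Let $\psi=f+\|\cdot-y_i\|^2/(2t_i)$ and $A=\nabla^2\psi(y_{i+1})$. The test gives $t_i^3\zeta_i\le8/N^3$, so $\nabla^2\psi(y_{i+1}+u)\succeq A/2$ for $\|u\|_A\le5\sqrt{\zeta_i}$. On this ellipsoid,

$$\psi(y_{i+1}+u)-\psi(y_{i+1})\ge\tfrac14\|u\|_A^2-\sqrt{\zeta_i}\,\|u\|_A\ge-\zeta_i .$$

If $\zeta_i>0$, the middle expression is positive on the boundary. If $\zeta_i=0$, then $y_{i+1}$ minimizes $\psi$. In both cases convexity gives $\psi(y_{i+1})\le\min\psi+\zeta_i$.

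Put $\rho_i=r-\sigma_i\ge0.8r$, $u_i=\sum_{k<i}w_k$ and $\lambda=t_i/\rho_i$. Compare $y_{i+1}$ with $(1-\lambda)(y_i+a)+\lambda\bar z$ and optimize over $a$. This gives

$$h(y_{i+1})+\frac{\|w_i\|^2}{2t_i}\le\frac{\rho_{i+1}}{\rho_i}\big(h(y_i)-\pi_i\big)+\frac{t_i\|u_i\|^2}{\rho_i^2}+\zeta_i .$$

Divide by $\rho_{i+1}$ and sum. Since $\|u_i\|^2\le\sigma_iW$ and $\sum t_i\sigma_i\le r^2/50$, the terms containing $u_i$ total at most $W/(4r)$. Multiplication by $\rho_l$ finishes the proof. □

We now show that the error of a random run is much smaller than the departure of $f$ from an affine function along the flow.

**Lemma 4.** *Suppose that (H1)–(H3) hold. In an epoch $j\ge2$, a run with $E\ge N^{-1/6}(\Gamma_{j-1}+E_{j-1})$ is discarded with conditional probability at most $1/4$.*

*Proof.* Replace $f(x)$ by $(M/E)f(x\sqrt{T_jE/M})$. This preserves the steps and the test, and makes $T_j=1$, $E=M$ and $L\le1$. Put $V=N^{1/6}M$, so that $V/P\le N^{-5/6}$ is small.

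Use the reference of epoch $j-1$. Until the test fails, Lemma 3 bounds $W$, $\sum\pi_i$ and the current value of $h$ by $CV$. Since $h\ge0$, second differences give, for $\|a\|\le1$,

$$h(x+a)\le2h(x)+a^TG(x)a+1,\qquad a^TG(x)a\le4h(x)+4h(x+a)+1.\tag{3.3}$$

*i) Flatness along $v$.* Write the current point as $x=\bar x+u$, where $\bar x=X_{j-1}-\sigma v$ and $\sigma$ is the time elapsed since $X_{j-1}$. Then $\|u\|^2\le CV$, and $h(\bar x+sv)\le V$ for $|s|\le1/2$.

Choose $\lambda=c/\sqrt V$ with $\lambda\le1/2$ and $\lambda\|u\|\le1$. The points $y=x-\lambda u+\lambda sv$ and $y-\lambda u$ are convex combinations of $x$ with $\bar x+sv$ and with $\bar x+sv/2$, respectively. So $h\le CV$ at both, and (3.3) gives $h(y+\lambda u)\le CV$. Thus $h(x+tv)\le CV$ for $|t|\le\lambda/2$.

*ii) Translation along $v$.* Let $\theta$ be the parameter of the next step, and set

$$p=-\theta v,\quad A=G(x)+\theta^{-1}I,\quad\eta=\theta\sqrt V,\quad F_s(w)=h(x+sp+w)-h(x+w).$$

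For $0\le s\le4$ and $\|w\|_A\le C_1\sqrt V$, with $C_1$ any fixed constant, we claim that

$$|F_s(w)|\le C\eta V,\qquad\|\nabla F_s(w)\|_{A^{-1}}\le C\eta\sqrt V,\qquad\pm\nabla^2F_s(w)\preceq C\eta A.\tag{3.4}$$

Indeed, $\|2w\|\le1$, so $h(x+2w)\le CV$ by (3.3). By i), the convex function $t\mapsto h(x+w+tv)$ lies in $[0,CV]$ for $|t|\le\lambda/4$. It is therefore $CV^{3/2}$-Lipschitz for $|t|\le\lambda/8$, which proves the first bound.

On the ellipsoid, $\nabla^2F_s$ differs from $\nabla^2F_s(0)$ by at most $I\preceq\eta A$. Taylor expansion at $\pm w$, with $\|w\|_A=\sqrt V$, gives the other two bounds at $0$, and hence on the whole ellipsoid. Also, $\nabla h(x)^Tw\le h(x+w)$ shows that $\|\nabla h(x)\|_{A^{-1}}\le C\sqrt V$.

*iii) Error of one step.* Put $b^2=p^TG(x)p$ and $\Omega^2=\|\nabla h(x)\|_{A^{-1}}^2+b^2$. Call the step *regular* if $b^2\le V$. The step of duration $s\theta$, $1\le s\le2$, ends at

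$$y(s)=x+sp+w(s),\qquad w(s)=-\big(G(x)+(s\theta)^{-1}I\big)^{-1}\big(\nabla h(x)+sG(x)p\big).$$

Diagonalizing $G(x)$ shows that $w,w',w''$ have $A$-norm at most $C\Omega$. For a regular step $\Omega\le C\sqrt V$, so (3.4) applies. It gives $G(y(s))+(s\theta)^{-1}I\succeq A/4$. The residual in (2.2) equals

$$\nabla F_s(w)+\big[\nabla h(x+w)-\nabla h(x)-G(x)w\big]-sG(x)p .$$

This proves the first of the estimates

$$\zeta\le C(\eta^2V+b^2),\qquad\|\nabla h(x)\|_{A^{-1}}^2\le8\pi .\tag{3.5}$$

For the second, take $a=-\frac14A^{-1}\nabla h(x)$ in the definition of $\pi$.

*iv) Curvature at the next point.* For a regular step, let $Y=p^TG(y(s))p$, with $s$ uniform on $[1,2]$. Put $k(s)=\nabla F_s(w(s))$. Then $k'=G(y)p+\nabla^2F_s(w)w'$, so

$$Y=\frac d{ds}\,p^T\nabla h(y(s))-k'^Tw'+w'^T\nabla^2F_s(w)w'.$$

Integrate over $[1,2]$, the middle term by parts. By (3.4), the last two terms contribute at most $C\eta\sqrt V\,\Omega$. Convexity gives

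$$p^T\nabla h(y(2))\le(F_3-F_2)(w(2)),\qquad p^T\nabla h(y(1))\ge F_1(w(1)).$$

Using (3.4) again to replace $w$ by $0$, we obtain

$$\mathbb EY\le U+C\eta\sqrt V\,\Omega,\qquad U=K(x+p)-K(x),\tag{3.6}$$

where $K(x)=h(x+2p)-h(x)$. The function $K$ is nondecreasing along $p$. Hence, for every $s\in[1,2]$, (3.4) yields

$$U\le K(y(s))-K(x)+C\eta\sqrt V\,\Omega,\qquad|K(x)|+|K(y(s))|\le C\eta V.\tag{3.7}$$

*v) Summation.* Sum over the steps made before the first irregular one, including a step that fails the test. Whether a step is included is decided before its duration is drawn. Let $\mathcal Y=\sum Y$.

The first step has $b^2\le4^{-P}e^{C\Lambda}\le1/N$. Each later $b^2$ is at most four times the preceding $Y$. By (3.5) and Lemma 3, $\sum\Omega^2\le CV+4\mathcal Y$. Also, $\sum\eta^2\le2V/P$.

Over the first $P$ steps the numbers $\eta$ form a geometric progression. Over the remaining steps $p$ is constant, so (3.7) telescopes. Therefore (3.6) gives

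$$\mathbb E\mathcal Y\le CV^{3/2}/P+CVP^{-1/2}(V+\mathbb E\mathcal Y)^{1/2}.$$

This expectation is finite, so $\mathbb E\mathcal Y\le CV^{3/2}P^{-1/2}\le CN^{-1/4}M$.

With probability at least $3/4$ we have $\mathcal Y\le N^{-1/8}M$. On this event no irregular step occurs, and (3.5) gives $\sum\zeta\le C(V^2/P+1/N+\mathcal Y)<M$. The run is then completed. □

**Lemma 5.** *Suppose that (H1)–(H3) hold. Then Track satisfies (P1) with an absolute constant $C_0$, and its expected cost is at most $C\Lambda^4(1+T^4\beta)$.*

*Proof.* Put $e_j=E_j/T_j$, $\gamma_j=\Gamma_j/T_j$ and $\Phi_j=\Phi_{100T_j}(X_j)$. Let $\Phi'$ be the corresponding value at the output. By (3.1), $\Phi'\ge\|g(x')\|^2-\sigma_*$.

Let $\sigma$ be the duration of epoch $j$. Since $100T_{j+1}\ge100T_j-\sigma/2$, Lemma 3 and (3.1) give

$$\Phi_{j+1}\le\Phi_j-10^{-4}\gamma_j+e_j .$$

Consequently, $Y=\|g(x)\|^2-\Phi'+\sum e_j$ is at least $10^{-4}\sum\gamma_j$ and at least every $\|g(x)\|^2-\Phi_j$.

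In the first epoch, $\zeta\le t^5L_0^4$ implies $e_1=\sigma_*$. In later epochs, Lemma 4 bounds the conditional mean of $e_j$ by $C\sigma_*+CN^{-1/6}(\gamma_{j-1}+e_{j-1})$. Hence $\mathbb E\sum e_j\le C\Lambda\sigma_*+\frac12\mathbb EY$, and

$$0\le\mathbb EY\le2\big(\|g(x)\|^2-\mathbb E\|g(x')\|^2\big)+C\Lambda\sigma_*\le2\beta-\alpha T^2 .$$

Thus $\beta\ge\alpha T^2/2$ and $\mathbb E(Y+\sum\gamma_j+\sum e_j)\le C\beta$.

By (3.2) and Lemma 3,

$$f(X_{j+1})-f(X_j)+\frac{\|X_{j+1}-X_j\|^2}{2\sigma}+\frac\sigma2\|g(x)\|^2\le C(\Gamma_j+E_j)+\frac\sigma2Y .$$

Sum these inequalities as in Lemma 1(b). The two idle periods add at most $t_*L_0^2\le T\beta$. This proves (P1).

Epoch $j$ costs at most $CN(1+\log_2(e_j/\sigma_*)+T^4e_j)$. By Jensen's inequality the logarithm has mean at most $C\Lambda$. Summing over the epochs gives the cost bound. □

We turn to a call that uses sub-blocks. In Lemmas 6–8 we replace $f$ by $Tf$, which makes $T=1$, and keep the letters $L,L_0,\alpha$ for the rescaled values $T,TL_0,\alpha T^4$. By Remark 3 and the choice of $\chi$,

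$$\chi^2L_0^2\le\alpha/J,\qquad\chi LL_0^3\le\alpha,\qquad\chi\|G\|\le1.\tag{3.8}$$

The symbol $o(\cdot)$ refers to $J\to\infty$ with $I$ and $\tau_*$ fixed, uniformly in everything else. Budgets of sub-blocks are now averaged over their random inputs. Thus a chain of sub-blocks of given lengths $s_j$ has budgets $\beta_j=\alpha s_j^2+Q_j-Q_{j+1}$, where $Q_j=\mathbb E\|g(y_j)\|^2$.

**Lemma 6.** *Suppose that the sub-blocks satisfy (P1). Let $z$ be any random point and let $\rho^2=\mathbb E\|y_0-z\|^2$.*

(a) *A chain of $l\ge2$ sub-blocks of length $s$, with $r=ls$ and total budget $\beta$, satisfies $\mathbb E\|y_l-S_ry_0\|^2\le Crs\beta$ and*

$$Q_l\le\mathbb E\|g(z)\|^2+Cr^{-2}(\rho^2+rs\beta)+\alpha rs .$$

(b) *A recovery of length $r\le1$, with $\Sigma'=\sum\omega_j\beta_j$, satisfies $\mathbb E\|y_l-S_ry_0\|^2=r^2\,o(\Sigma'+\alpha)$ and*

$$\Sigma'+Q_l\le\mathbb E\|g(z)\|^2+(2+o(1))\rho^2/r^2+o(\Sigma'+\alpha).$$

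*If $z=x_*$, the term $4\,\mathbb E(f(y_l)-f_*)/r$ may be added on the left.*

*Proof.* In (a), (P1) bounds $\mathbb E\Xi^2$ and $\sum t_{j+1}\mathbb ED_j$ by $Crs\beta$. Apply Lemmas 1 and 2, together with $Q_l\le Q_j+\alpha rs$.

In (b), the grid satisfies $\sum_{j\ge1}s_j^2/\omega_j\le Cr^2/J$ and $t_{j+1}s_j\le Cr^2\omega_j/J$ for $j\ge1$. The idle interval has $s_0D_0\le r^2\alpha/J$ by (3.8). So both error quantities are at most $Cr^2(\Sigma'+\alpha)/J$. Summation by parts gives

$$\sum_{j\ge1}\tilde\omega_j(Q_j-Q_{j+1})+\tilde\omega_{l-1}Q_l=\tfrac12t_1^2Q_1+\sum_{j\ge1}t_js_jQ_j .$$

Apply Lemmas 1 and 2 and divide by $\tilde\omega_{l-1}$, using (2.4) and (3.8). □

For the analysis only, prolong stage $k$ of the random stop to a chain $Z^k$ of total length $b_k$, or $0.995$ if $k=0$. The continuation uses fresh randomness, and $u_k$ is independent of $Z^k$. Let $\beta^k$ be the budget of $Z^k$, and put $\hat\beta=\alpha+\beta^0$. Let $x^\circ$ be the point from which the long step is taken.

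**Lemma 7.** *If the sub-blocks satisfy (P1), then*

$$\beta^k\le2b_k\hat\beta\quad(0\le k\le\bar k),\qquad\mathbb E\,g(x^\circ)^TG(x^\circ)g(x^\circ)\le C\hat\beta .$$

*Proof.* Let $z$ be the end of $Z^{k+1}$. Both $z$ and $Z^k_{u_k+b_{k+1}}$ approximate $S_{b_{k+1}}Z^k_{u_k}$. By Lemma 6(a), their mean squared distance is at most $Cb_{k+1}\ell_k(\beta^k+\beta^{k+1})$.

Apply Lemma 6(a) with this $z$ to the next portion of $Z^k$, of length $r=b_{k+1}/q_k$. A given sub-block of $Z^k$ lies in $[u_k,u_k+b_{k+1}+r]$ with probability at most $(b_{k+1}+r)/a_k$. Hence

$$\beta^{k+1}\le\frac{b_{k+1}+r}{a_k}\beta^k+Cq_k^{-3}(\beta^k+\beta^{k+1})+C\alpha\ell_kb_{k+1}.$$

It follows that

$$\frac{\beta^{k+1}}{b_{k+1}}\le\frac{b_k}{a_k}\Big(1+\frac C{q_k}\Big)\frac{\beta^k}{b_k}+C\alpha\ell_k .$$

Since $\sum1/q_k\le2/J$, the first claim follows.

Put $s=\ell_{\bar k}\le\chi$. The sub-block of $Z^{\bar k}$ that starts at $x^\circ$ has budget at most $Cs\hat\beta$, and hence mean defect at most $Cs^2\hat\beta$. The minimizer of $D(x^\circ,\cdot,s)$ is within $sL_0$ of $x^\circ$. Taylor expansion and $s\|G\|\le1$ therefore give

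$$\min_yD(x^\circ,y,s)\ge\tfrac14s^2g(x^\circ)^TG(x^\circ)g(x^\circ)-\tfrac16Ls^3L_0^3 .$$

Now use (3.8). □

**Lemma 8.** *The constants $I,\tau_*,J$ can be chosen so that the following holds. If all sub-blocks of a call of Block satisfy (P1), then so does the call. Moreover, its budget $\beta$ and the expected sum $\Sigma$ of the weighted budgets of its executed sub-blocks satisfy*

$$\Sigma\le(1+0.78\bar\tau)\beta .$$

*Proof.* *i) The start of the long step.* Write $Z=Z^0$ and $u'=\sum_{k\ge1}u_k\le2/J$. Lemmas 6(a) and 7 give $\mathbb E\|x^\circ-S_{u_0+u'}x\|^2\le CJ^{-6}\hat\beta$. The same bound holds for $\mathbb E\|Z_t-S_tx\|^2$.

For $0\le t\le0.005$, let $\Psi(t)=\mathbb E\|g(Z_{u_0+t})\|^2$, interpolated linearly between grid times. Because $u_0$ is uniform, the function $a(t)=\Psi(0)-\Psi(t)+\alpha\ell_0t$ satisfies

$$a(0)=0,\qquad0\le a'\le\hat\beta/0.99 .\tag{3.9}$$

With $Q^\circ=\mathbb E\|g(x^\circ)\|^2$, we have, uniformly for $0\le t\le\tau_*$,

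$$Q^\circ\le\Psi(0)+o(\hat\beta),\qquad\mathbb E\|g(S_tx^\circ)\|^2\ge\Psi(t)-o(\hat\beta).\tag{3.10}$$

The first inequality holds because budgets are nonnegative. For the second, take a multiple $t'$ of $1/J$ in $[t+2/J,t+3/J]$. Apply Lemma 6(a) to $Z$ on $[u_0+t',u_0+t'+1/J]$, with $z=S_{t'-u'}x^\circ$. Then use $\|g(z)\|\le\|g(S_tx^\circ)\|$ and (3.9).

*ii) The effect of the Hessian.* With $g$ and $G$ evaluated at $x^\circ$, the long step ends at

$$x^+=x^\circ-\tau g+\kappa_\tau,\qquad\kappa_\tau=\tau^2G(I+\tau G)^{-1}g .$$

For every $\lambda\ge0$ we have $\sum_i\tau_i\lambda/(1+\tau_i\lambda)^2\le4$. Hence $\sum_i\|\kappa_{\tau_i}\|^2/\tau_i^3\le4g^TGg$. The distribution of $\tau$ and Lemma 7 give

$$\mathbb E\big[\|\kappa_\tau\|^2/\tau^2\big]\le C\bar\tau\hat\beta/I .\tag{3.11}$$

*iii) The recovery.* Condition on $\tau$, and take $z=S_{u'}Z_{u_0+\tau}$. Then $\mathbb E\|g(z)\|^2\le\Psi(\tau)$ and $\mathbb E\|z-S_\tau x^\circ\|^2=o(\hat\beta)$. By Lemma 1(c),

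$$\mathbb E\|x^+-z\|^2\le1.02\,\tau\int_0^\tau\big(Q^\circ-\mathbb E\|g(S_tx^\circ)\|^2\big)dt+C\,\mathbb E\|\kappa_\tau\|^2+o(\hat\beta).\tag{3.12}$$

Insert this into Lemma 6(b), noting that $2\cdot1.02/0.8^2<3.2$, and subtract $Q^\circ$. The resulting coefficient of $Q^\circ$ on the right is positive, so (3.10) yields

$$\Sigma'+Q_l-Q^\circ\le-a(\tau)+\frac{3.2}\tau\int_0^\tau a(t)\,dt+\frac{C\,\mathbb E\|\kappa_\tau\|^2}{\tau^2}+o(\hat\beta+\Sigma').$$

By (3.9), the first two terms on the right equal

$$\int_0^\tau(2.2-3.2t/\tau)\,a'(t)\,dt\le\frac{2.2^2}{6.4}\cdot\frac{\tau\hat\beta}{0.99}\le0.765\,\tau\hat\beta .$$

Average over $\tau$, and choose $I$ so large that (3.11) contributes at most $0.005\bar\tau\hat\beta$. The budgets outside the recovery telescope. Therefore

$$\Sigma\le\beta+0.77\bar\tau\hat\beta+o(\hat\beta+\Sigma).\tag{3.13}$$

*iv) Comparison of the budgets.* Let $y_t$ be the actual point at a grid time $t\ge0.993$. By (3.9)–(3.12), the distance bounds of Lemma 6 and nonexpansiveness,

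$$\rho_*^2:=\max_{0.993\le t\le0.995}\mathbb E\|y_t-Z_t\|^2\le C\tau_*^3\hat\beta+o(\hat\beta+\Sigma).$$

Lemma 6(a) on $[0.995,1]$, with $z=Z_{0.995}$, gives $\hat\beta\le\beta+C\rho_*^2+o(\hat\beta+\Sigma)$. Choose $\tau_*$ small and then $J$ large. Together with (3.13), this proves

$$\hat\beta\le1.005\beta,\qquad\Sigma\le(1+0.78\bar\tau)\beta,$$

and makes $\rho_*^2/\beta$ as small as we wish.

*v) The defect.* Let $h(y)=f(y)-f(x)-g(x)^T(y-x)$. By Lemma 1(b),

$$\mathbb Eh(Z_t)\le\mathbb ED(x,Z_t,t)\le0.6\hat\beta .$$

Index the grid on $[0.993,0.995]$ by $j=0,\dots,l$, and put $s=\ell_0$. Identity (3.2) with $v=g(x)$ gives

$$h(y_{j+1})\le h(y_j)-\tfrac s4\|\nabla h(y_j)\|^2+\tfrac s2\big(\|g(x)\|^2-\|g_j\|^2\big)+2D_j .$$

Multiply by $(j+1)^2$. Bound the part $(2j+1)h(y_j)$ by means of $h(y_j)\le h(Z_j)+\|\nabla h(y_j)\|\|y_j-Z_j\|$, and complete the square. Since $\|g(x)\|^2-\mathbb E\|g_j\|^2\le\beta$, summation gives

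$$\mathbb Eh(y_l)\le0.6\hat\beta+4\rho_*^2/(ls)+0.001\beta+o(\beta).$$

At $t=0.995$ we have $D(x,y_t,t)\le h(y_t)+2D(x,Z_t,t)+\|y_t-Z_t\|^2/t$. Adding the remaining sub-blocks by Lemma 1(b), we obtain

$$\mathbb ED(x,x',1)\le1.8\hat\beta+0.004\beta+C\rho_*^2+o(\beta)\le3\beta\le C_0\beta .\qquad\square$$

**Theorem 1.** *There are absolute constants $\delta>0$ and $\bar C$, and a choice of the constants in Algorithm 1, with the following property. Suppose that (H1)–(H3) hold with $L,R,L_0$ known, and let $0<\epsilon\le LR^3$. Then the output satisfies*

$$\mathbb Ef(\hat x)-f_*\le\epsilon,\qquad\mathbb E\|g(\hat x)\|^2\le(\epsilon/R)^2,$$

*and the expected number of subproblems, including discarded ones, is at most*

$$\bar C\Big(\frac{LR^3}\epsilon\Big)^{\frac25(1-\delta)}\ln^{\bar C}\Big(3+\frac{L_0R+LR^3}\epsilon\Big).$$

*Proof.* We use the scaling of Section 2. Lemmas 5 and 8 give (P1) for every call, by induction on the recursion. We prove (P2) in the same way. For $\nu=mT\le\Lambda^{15}$ it follows from Lemma 5.

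Let $\nu>\Lambda^{15}$. A sub-block of length $s$ has parameters $(T',m')$ with $m'T'\ge s\nu$, so $\phi(m'T')\le s^{-\delta}\phi(\nu)$. By the definition of $m'$ and the induction hypothesis, the expected cost is at most

$$\Lambda^{65}\Big[2\Lambda^{14}+\phi(\nu)\Big(4\nu\mu\Theta_\delta+\frac{\Sigma}{\mu^4m^4}\Big)\Big],\qquad\Theta_\delta=\mathbb E\sum\omega^{-1/4}s^{1-5\delta/4},\tag{3.14}$$

where the sum runs over the executed sub-blocks.

The long step and its recovery cover time $1.8\tau$. By (2.4), with $r=0.8\tau$, they contribute to $\Theta_0$ at most

$$(1+o(1))\int_0^r\sqrt{r/t}\,dt=(1.6+o(1))\tau .$$

Thus $\Theta_0\le1-0.1995\bar\tau$ for large $J$.

Stage $k$ of the random stop contributes at most $b_k\ell_k^{-5\delta/4}$ to $\Theta_\delta$. The $i$th dyadic interval of the recovery contributes at most $C2^{-i/2}(2^iJi^2/r)^{5\delta/4}$. Both series converge for $\delta=1/20$. Hence $\Theta_\delta\to\Theta_0$ as $\delta\to0$, uniformly in $\bar k$ and $\bar\imath$. Fix an absolute $\delta>0$ with $\Theta_\delta\le1-0.199\bar\tau$.

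Now $\mu\Theta_\delta\le1-0.002\bar\tau$. Also $\mu^4\ge1+0.788\bar\tau$, so $\Sigma/\mu^4\le\beta$ by Lemma 8. Since $\nu\phi(\nu)\ge\Lambda^{15}$, the saving $0.008\bar\tau\nu\phi(\nu)$ exceeds $2\Lambda^{14}$ for large $\Lambda_0$. This proves (P2).

Finally, apply Lemma 6(b) to Algorithm 1 with $z=x_*$. Here $r=1$, $\rho\le1$, and the rescaled $\alpha$ equals 1. Undoing the rescaling gives

$$\mathbb Ef(\hat x)-f_*\le1/\bar T,\qquad\mathbb E\|g(\hat x)\|^2\le3/\bar T^2,\qquad\Sigma\le4/\bar T^2 .$$

We have $\nu=\bar T^{2/5}$ and $\Sigma/m^4\le4\nu$. Formula (3.14) applies to this recovery as well, with $\Theta_\delta$ bounded by an absolute constant. The expected cost is therefore $O(\Lambda^{80}\nu^{1-\delta})$. □

## 4 Comparison with Other Radius Rules

We compare Theorem 1 with two worst-case examples. Both use a fixed smooth convex function $\varphi$ with $\varphi'=-1$ on $(-\infty,0]$ and $\varphi'=1$ on $[1,\infty)$.

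The traditional rule used for comparison in [6] has parameters $0<\mu_1\le\mu_2<\mu_3<1$ and $0<\gamma_1<1$. If $r_k<\mu_1$, it rejects the step and sets the radius to $\gamma_1\|d_k\|$. If $\mu_2\le r_k<\mu_3$, it accepts the step and keeps the radius.

**Proposition 1.** *Fix these parameters and $\Delta_0>0$. There are constants $L,R,L_0$ such that, for a sequence $\epsilon\to0$, the traditional rule with exact solutions of (1.2) needs $\Omega(\epsilon^{-1/2})$ iterations on some function satisfying (H1)–(H3).*

*Proof.* Put $a=\sqrt{\mu_2}$ and $b=\sqrt{1-\mu_2}$. Choose a smooth even convex function $\psi$, affine on both tails, with $\psi'(b/2)=b$ and $\psi''(b/2)=0$. Make it so steep beyond $b/2$ that $\psi(b\varrho-b/2)>\psi(b/2)+\varrho$ for all $\varrho\ge1/\gamma_1$. For $\Delta=\gamma_1^i\Delta_0\le1/2$, let

$$f(x,y)=\Delta^3\big[a\varphi((x-1)/\Delta)+\psi(y/\Delta)\big],$$

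and start at $(0,b\Delta/2)$. The constants $L,R,L_0$ can be chosen independently of $\Delta$.

At points $(x,\pm b\Delta/2)$ with $x\le1/2$, the Hessian vanishes and the gradient is $\Delta^2(-a,\pm b)$. Radii at least $\Delta/\gamma_1$ are rejected. The radius $\Delta$ changes the sign of $y$ and gives $r_k=\mu_2$, so it is kept. At least $1/(2\Delta)$ steps are needed to pass $x=1/2$, and until then $f-f_*\ge a\Delta^2/2$. □

Call a step *locally accurate* if $L^2t^3\zeta\le c_1$, where $c_1$ is a fixed constant. For small $c_1$, this places the trial point in the region of quadratic convergence of Newton's method for the proximal subproblem. All steps kept by Track are locally accurate.

**Proposition 2.** *Fix $c_1$. There are instances of (H1)–(H3), with $LR^3/\epsilon$ arbitrarily large and $L_0R/\epsilon$ bounded, on which every sequence of locally accurate solutions of (1.2) needs $\Omega((LR^3/\epsilon)^{2/5})$ steps to reach accuracy $\epsilon$.*

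*Proof.* Let $n$ be even, $f(x)=\sum_{i=1}^n\varphi(x^{(i)}-i)$ and $x_0=0$. We may take $L$ constant, $L_0=\sqrt n$ and $R=2n^{3/2}$.

Let $\sigma\le n/2$ be the total duration of the steps so far. By induction, $x^{(i)}=\sigma$ for all $i\ge\sigma$. In these coordinates the Hessian vanishes and the gradient does not, so the next multiplier is positive.

Suppose that the next duration is $t\ge2$, and take $i=\max\{1,\lceil\sigma\rceil\}$. The step reaches $x^{(i)}\ge i+1$, so $e^{(i)}=2$ and $\zeta\ge4t$. Local accuracy therefore bounds $t$ by a constant.

While $\sigma\le n/2$, we have $f-f_*\ge\sum_{i\ge n/2}(i-\sigma)\ge n^2/8$. Taking $\epsilon=n^2/16$ gives $\Omega(n)$ steps, whereas $LR^3/\epsilon$ is of order $n^{5/2}$. □

## 5 Concluding Remarks

Under (H1)–(H3), with the constants known, the choice of radii and of the steps to keep lowers the exponent of the Newton trust-region method from $1/2$ to a value below $2/5$, in expectation. Gradient norms govern the analysis, as they govern the radius in [6]. Proposition 2 shows that any rule which passes $2/5$ must keep some locally inaccurate steps.

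Our gain $\delta$ is very small and our constants are large, so we make no claim of practical efficiency. The theorem concerns randomized rules, and it does not determine the best exponent that such rules can attain.

## References

[1] J.M. Altschuler and P.A. Parrilo. Acceleration by stepsize hedging II: Silver stepsize schedule for smooth convex optimization. arXiv:2309.16530, 2023.

[2] L. Ambrosio, N. Gigli and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures.* Birkhäuser, 2005.

[3] Y. Arjevani, O. Shamir and R. Shiff. Oracle complexity of second-order methods for smooth convex optimization. *Math. Program.*, **178**:327–360, 2019.

[4] R.M. Chamberlain, M.J.D. Powell, C. Lemaréchal and H.C. Pedersen. The watchdog technique for forcing convergence in algorithms for constrained optimization. *Math. Program. Study*, **16**:1–17, 1982.

[5] N. Doikov. Primal acceleration of Newton's method. arXiv:2608.21359, 2026.

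[6] H. Esmaeili and M. Kimiaei. An improved adaptive trust-region method for unconstrained optimization. *Math. Model. Anal.*, **19**(4):469–490, 2014.

[7] N.I.M. Gould, D. Orban, A. Sartenaer and Ph.L. Toint. Sensitivity of trust-region algorithms to their parameters. *4OR*, **3**:227–241, 2005.

[8] B. Grimmer, K. Shu and A.L. Wang. Accelerated gradient descent via long steps. arXiv:2309.09961, 2023.

[9] D.J. Higham. Trust region algorithms and timestep selection. *SIAM J. Numer. Anal.*, **37**:194–210, 1999.

[10] R. Jiang and T. Yoon. Anchored extra-proximal methods: Optimal higher-order methods for monotone inclusion problems. arXiv:2609.30212, 2026.

[11] Y. Jiang, C. He, C. Zhang, D. Ge, B. Jiang and Y. Ye. Beyond nonconvexity: A universal trust-region method with new analyses. arXiv:2311.11489.

[12] Y. Jiang, C. Zhang, B. Jiang and Y. Ye. Accelerating trust-region methods: An attempt to balance global and local efficiency. arXiv:2511.00680, 2025.

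[13] K. Mishchenko. Regularized Newton method with global $O(1/k^2)$ convergence. *SIAM J. Optim.*, **33**:1440–1462, 2023.

[14] R.D.C. Monteiro and B.F. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM J. Optim.*, **23**:1092–1125, 2013.

[15] Yu. Nesterov and B.T. Polyak. Cubic regularization of Newton method and its global performance. *Math. Program.*, **108**:177–205, 2006.

[16] R.H. Nochetto, G. Savaré and C. Verdi. A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations. *Comm. Pure Appl. Math.*, **53**:525–589, 2000.

[17] Z.J. Shi and J.H. Guo. A new trust region method with adaptive radius. *Comput. Optim. Appl.*, **41**:225–242, 2008.

[18] C. Sirotenko. On the universality of simple trust-region algorithms. arXiv:2607.19647, 2026.

[19] X.S. Zhang, J.L. Zhang and L.Z. Liao. An adaptive trust region method and its convergence. *Sci. China Ser. A*, **45**:620–631, 2002.
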